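# Statistical query hardness of learning a mixture of two linear classifiers on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, De and Vijayaraghavan showed that a mixture of constantly many separated linear classifiers can be learned in polynomial time when the features are Gaussian. We prove that no statistical query algorithm achieves this when the features are uniform on $\{\pm1\}^n$, even for two nearly orthogonal classifiers with equal weights. Learning such a mixture to excess error $1/n$ has statistical query complexity $n^{(\log\log n)^{\Omega(1)}}$. For four classifiers and any sufficiently small excess error $\varepsilon\ge 1/n$, the bound is $n^{(\log(1/\varepsilon))^{\Omega(1)}}$. We also show that on the hypercube, moments of no fixed order determine a mixture of two classifiers. Under the noisy XOR hypothesis, the construction gives hardness for all algorithms, with five classifiers of unequal weights and uniform one-hot features.

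**Keywords:** mixture models, linear classifiers, statistical queries, method of moments

## 1. Introduction

When labels come from several sources and the source of each label is not recorded, a basic model for the data is a mixture of linear classifiers (Jacobs et al., 1991; Sun et al., 2014). The model has unknown vectors $v_1,\dots,v_k\in\mathbb R^n$ and positive weights $w_1,\dots,w_k$ summing to 1. A sample is a random feature vector $x$ with the label $y=\operatorname{sign}\langle v_j,x\rangle$, where $j$ is drawn independently of $x$ with probability $w_j$.

Chen, De and Vijayaraghavan (2022) studied this model with Gaussian features. They showed that moments of order $2k+1$ determine the mixture if no two vectors are parallel. For constant $k$, their algorithm runs in polynomial time when the weights and the separation between directions are at least inverse polynomial. Diakonikolas, Kane and Sun (2023) then showed that for statistical query (SQ) algorithms the exponent must grow with $k$. Together, these results suggest that the difficulty of the problem lies in the number of components.

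The natural test of this view is the uniform distribution on $\{\pm1\}^n$, the standard discrete counterpart of the Gaussian. There a single classifier is determined by its first moments (Chow, 1961), and it can be learned by a polynomial-time SQ algorithm (Blum et al., 1998). Does the Gaussian theory extend to two classifiers on the hypercube?

We show that it does not. No fixed order of moments identifies a mixture of two classifiers, and no SQ algorithm learns such mixtures in polynomial time. In our hard instances the feature distribution is known, and the labels follow the model exactly.

### 1.1. Our Results

Let $F(x)=\mathbb E[y\mid x]$. The *excess error* of a hypothesis $H$ with values in $\{\pm1\}$ is its misclassification probability minus the smallest possible one. It equals
$$\tfrac12\,\mathbb E\big[|F(x)|-F(x)H(x)\big].$$
If $\mathbb E|\hat F-F|\le\varepsilon$, then $\operatorname{sign}\hat F$ has excess error at most $\varepsilon$. Our lower bounds therefore also apply to density estimation. We call vectors *nearly orthogonal* if all their pairwise cosines are at most $1/10$ in absolute value.

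Our first result concerns two classifiers.

**Theorem 1** *There is $c>0$ such that the following holds for all large $n$. Suppose an SQ algorithm learns equal-weight mixtures of two nearly orthogonal linear classifiers, under the uniform distribution on $\{\pm1\}^n$, to excess error $1/n$. Then it makes at least $n^{(\log\log n)^c}$ queries or uses tolerance less than $n^{-(\log\log n)^c}$.*

With Gaussian features, nearly orthogonal vectors are the easiest case: Theorem 3 of Chen et al. (2022) recovers them from third moments in polynomial time. The obstacle on the hypercube is computational. There are $2^{O(n^2)}$ halfspaces on the hypercube, so $O(n^2/\varepsilon^2)$ samples suffice for excess error $\varepsilon$.

With four classifiers we obtain a larger bound.

**Theorem 2** *There are $c,\varepsilon_0>0$ such that the following holds whenever $1/n\le\varepsilon\le\varepsilon_0$. Suppose an SQ algorithm learns equal-weight mixtures of four nearly orthogonal linear classifiers, under the uniform distribution on $\{\pm1\}^n$, to excess error $\varepsilon$. Then it makes at least $n^{(\log(1/\varepsilon))^c}$ queries or uses tolerance less than $n^{-(\log(1/\varepsilon))^c}$.*

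Theorem 2 rules out SQ complexity $g(\varepsilon)\,n^{O(1)}$ for every function $g$. The low-degree algorithm runs in time $n^{\operatorname{poly}(1/\varepsilon)}$ (Klivans et al., 2004), so superpolynomial bounds require $\varepsilon\to0$. We do not claim that our exponents are optimal.

Both theorems follow from a structural result. A *$k$-mixture* is an average of $k$ functions $\operatorname{sign}\ell_j$ on $\{0,1\}^M$, where each $\ell_j$ is affine, has integer coefficients, and has no zero on $\{0,1\}^M$. We write $f^{\le m}$ for the part of the Fourier expansion of $f$ of degree at most $m$.

**Theorem 3** *There is $c>0$ such that the following hold for all sufficiently small $\varepsilon>0$.*

1. *Let $m=\lfloor(\log\log(1/\varepsilon))^c\rfloor$. Some 2-mixture $f$ on at most $\log^2(1/\varepsilon)$ variables has $\|f\|_1\ge\varepsilon$ and $\|f^{\le m}\|_2\le\varepsilon^m$.*
2. *Let $m=\lfloor(\log(1/\varepsilon))^c\rfloor$. Some 4-mixture $f$ on at most $\log(1/\varepsilon)$ variables has $\|f\|_1\ge\varepsilon$ and $f^{\le m}=0$.*

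For another fixed feature distribution, the construction gives conditional hardness beyond the SQ model. The assumption is stated in Section 5.

**Theorem 4** *Assume the noisy XOR hypothesis. For every $C\ge1$ there are constants $M$, $\varepsilon>0$ and positive weights $w_1,\dots,w_5$ with the following property. Let $x$ be the concatenation of $M$ independent, uniformly random standard basis vectors of $\mathbb R^n$. No polynomial-time algorithm learns mixtures of five linear classifiers with these weights to excess error $\varepsilon$ from $n^C$ samples.*

**Identifiability from moments.** Write the function in Theorem 3(2) as $(h_1+\dots+h_4)/4$. The two-component mixtures $\{h_1,h_2\}$ and $\{-h_3,-h_4\}$ are different distributions, yet their moments agree up to an order that is a fixed power of the dimension. One extra coordinate removes the biases, as in Section 5. Thus Chow's theorem has no bounded-order analogue for mixtures of two classifiers.

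### 1.2. Overview of techniques

The proof of Theorem 3 has three parts.

**(i) Confining the signal to a hyperplane.** If $L$ is a large affine form, the classifiers $\operatorname{sign}(\ell+L)$ and $\operatorname{sign}(\ell-L)$ cancel wherever $L\neq0$. The label is then a fair coin except on the hyperplane $L=0$. This hyperplane has Gaussian measure zero. On the hypercube, however, it can be the solution set of any system of integer linear equations.

**(ii) Programming the hyperplane.** Such systems can simulate circuits, but a direct simulation exposes the wire values to low-degree polynomials. We hide the wires by secret sharing. Proposition 8 realizes any efficiently samplable distribution of integer vectors as an affine image of the uniform distribution on a hyperplane section. Low-degree polynomials on the section see only low-degree polynomials of the vector.

**(iii) Choosing the distribution.** For four classifiers, we use a distribution under which an intersection of two halfspaces is uncorrelated with all low-degree polynomials.

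For two classifiers exact cancellation is impossible, since $f\ell_1\ge0$ everywhere. We need an error that is superpolynomially smaller than the measure of the section. We correct the error in many stages, each much rarer than the last, and all stages reuse the same few registers. A register of $O(2^d)$ bits represents about $\sqrt d\,2^d$ different powers of two. The rarity of the stages comes from a single equation on fresh bits, whose right-hand side moves into the binomial tail.

Several ingredients come from earlier work.

- The secret sharing follows private circuits (Ishai et al., 2003), with the pairwise masks of Chaum (1988).
- Encoding an integer so that its moments depend polynomially on it is an idea of Sherstov (2009).
- The registers compute a version of ODD-MAX-BIT (Beigel, 1994), with a weight construction inspired by Håstad (1994).
- The correction step uses interpolation at square nodes, as in Špalek (2008). Successive correction of dual polynomials is a standard method; see Bun and Thaler (2015).

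**Comparison to Prior work** The SQ bounds of Diakonikolas et al. (2023) are for Gaussian features and are polynomial for every fixed $k$. The distribution-free bounds of Tiegel (2024) for intersections of $k$ halfspaces are also polynomial for fixed $k$. Superpolynomial SQ bounds on the uniform hypercube are known for agnostic learning of halfspaces (Dachman-Soled et al., 2015), where the labels may be arbitrary.

Diakonikolas et al. (2025a) use a region with uninformative labels, as in (i), to prove SQ hardness of noisy three-class linear classification. Diakonikolas et al. (2025b) prove a lower bound against correlational queries for intersections of two halfspaces. Both works construct special feature distributions.

De et al. (2014) show that a halfspace and a bounded function at distance $\varepsilon$ have Chow parameters at distance at least $\varepsilon^{O(\log^2(1/\varepsilon))}$. Using Håstad's function, they also observe that no polynomial bound holds in that generality. In Theorem 3(1) both functions are halfspaces, and the order of the moments is unbounded.

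To our knowledge, no superpolynomial lower bound was previously known for mixtures of a constant number of linear classifiers under the uniform distribution.

## 2. Preliminaries and Notation

**Definition 5 (Kearns, 1998)** *An SQ algorithm with tolerance $\tau$ submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\,\phi(x,y)$ up to an adversarial additive error of at most $\tau$. It learns a class to excess error $\varepsilon$ if, for every target in the class and every valid oracle, its output has excess error at most $\varepsilon$ with probability at least $2/3$.*

**Notation.** Logarithms are in base 2. Norms and inner products of functions refer to the uniform distribution. The characters of $\{0,1\}^M$ are $\chi_A(u)=(-1)^{\sum_{i\in A}u_i}$, and $\hat f(A)=\langle f,\chi_A\rangle$. A *form* is an affine function with integer coefficients. A *section* is the set of common zeros in $\{0,1\}^M$ of finitely many forms.

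**Observation 6** *Let $k$ be even, let $S$ be a section, and let $\ell_1,\dots,\ell_k$ be forms with no zero on $S$. Then $\mathbb 1_S\cdot\frac1k\sum_j\operatorname{sign}\ell_j$ is a $k$-mixture.*

**Proof** Let $L_1,L_2,\dots$ define $S$. Choose an integer $K$ exceeding every $|L_i|$ and $|\ell_j|$ on the cube, and put $L=\sum_{i\ge1}K^iL_i$. Outside $S$, the first nonzero $L_i$ is not divisible by $K$, so $L$ is a nonzero multiple of $K$. The forms $\ell_j+(-1)^jL$ therefore have signs that cancel outside $S$. On $S$ they equal $\ell_j$. ■

**Observation 7 (Minsky and Papert, 1969)** *The average of a polynomial of degree $h$ over the strings of Hamming weight $j$ in $\{0,1\}^B$ is a polynomial in $j$ of degree at most $h$.*

Indeed, a product of $h$ distinct coordinates has average $\binom jh/\binom Bh$.

## 3. Embedding a distribution in a section of the hypercube

In this section we prove the proposition used for both parts of Theorem 3. The size of a Boolean circuit counts its inputs, gates and output bits.

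**Proposition 8** *Let $m\ge2$. Suppose a circuit of size $s$ accepts a nonempty set $\Omega$ of inputs, and outputs in binary an integer vector $o(\omega)$ for each $\omega\in\Omega$. Then there are $M\le m^{O(1)}s$, a section $S\subseteq\{0,1\}^M$ and a map $\pi:S\to\Omega$ with the following properties.*

1. *All fibers of $\pi$ have the same positive size.*
2. *Each coordinate of $o(\pi(u))$ agrees on $S$ with a form in $u$.*
3. *For every polynomial $p$ of degree $h\le m$, there is a polynomial $P$ of degree at most $h$ such that*
$$\mathbb E_{u\in\pi^{-1}(\omega)}[p(u)]=P(o(\omega))\qquad\text{for all }\omega\in\Omega.$$

We first check a parity constraint by integer equations in a way that reveals little.

**Claim 9** *Let $a\in\{0,1\}^N$ with $N\ge2$. Introduce a bit $e_{ij}=e_{ji}$ for each pair $i\ne j$, and integers $c_i$ written with $\lceil\log(N+1)\rceil$ binary digits. Impose*
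$$a_i+\sum_{j\ne i}e_{ij}=2c_i\qquad(i\in[N]).$$
*There is no solution if $\sum_i a_i$ is odd, and there are $2^{\binom{N-1}2}$ solutions otherwise. For $I\subseteq[N]$, the joint law of the $c_i$ and $e_{ij}$ with $i\in I$, under a uniform solution, depends only on $(a_i)_{i\in I}$.*

**Proof** The equations say that the graph $e$ has degree parities $a$. The $c_i$ are then determined. The map from graphs to degree parities is $\mathbb F_2$-linear, and its image consists of the vectors of even weight. This gives the count.

If two vectors of even weight agree on $I$, they differ on an even set disjoint from $I$. Flipping a perfect matching of that set gives a bijection between their solutions. It preserves all the listed variables. ■

**Lemma 10** *Proposition 8 holds when every output is a bit.*

**Proof** We may assume that all gates are NAND gates. Accepting computations are the solutions of the following equations over $\mathbb F_2$:

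- $ab+c+1=0$ for each gate with input wires $a,b$ and output wire $c$;
- $a+1=0$ for the accepting wire $a$;
- $a+o_i=0$ for the $i$th output wire $a$, where $o_i$ is a new variable.

Replace each wire by the sum of $2m+1$ new variables, called its *shares*, and expand the products. Each equation now says that a sum of $O(m^2)$ *terms* is even. A term is the constant 1, a share, a product of two shares, or an output variable.

Represent each product $\alpha\beta$ by a bit $a$, using another bit $a'$ and the integer equation $\alpha+\beta=2a+a'$. Then enforce each parity equation by its own copy of Claim 9. This defines a section $S$ on $O(m^4s)$ variables. Let $\pi$ recover the input from the shares.

A point of $\pi^{-1}(\omega)$ consists of a sharing of each wire and a solution of each copy of Claim 9. The numbers of these choices do not depend on $\omega$ or on the sharings. This proves (1). Property (2) holds because each $o_i$ is a variable.

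For (3), consider a monomial in $h\le m$ variables. Assign each variable from Claim 9 to a term at which it occurs. By that claim, the law of the $h$ variables given all shares and outputs depends only on at most $2h$ shares and a fixed set $I$ of at most $h$ outputs.

On every fiber, any $2m$ shares are independent uniform bits. The mean of the monomial on $\pi^{-1}(\omega)$ therefore depends only on $(o_i(\omega))_{i\in I}$. A function of at most $h$ bits is a polynomial of degree at most $h$. ■

Next we encode integers by bits.

**Claim 11** *An integer $a\in[0,2^\beta)$ has a randomized encoding by bits, computed by a circuit of size $m^{O(1)}\beta$ from $a$ and a uniform element of a fixed set, such that:*

1. *$a$ is a fixed form in the encoding;*
2. *every monomial of degree $h\le m$ in the encoding has a mean that is a polynomial in $a$ of degree at most $h$.*

**Proof** Draw $r_1,\dots,r_m$ uniformly from the integers in $[0,2^\beta)$. Choose $r_0$ in the same range so that $\sum_i r_i\equiv a\pmod{2^\beta}$. Any $m$ of these $m+1$ integers are independent and uniform, whatever the value of $a$.

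The carry $c=(\sum_i r_i-a)/2^\beta$ lies in $\{0,\dots,m\}$. Draw a uniform permutation $\varpi$ of $[m]$ and put $c_j=\mathbb 1[\varpi(j)\le c]$. The encoding consists of the binary digits of the $r_i$ and the bits $c_j$. Then $a=\sum_i r_i-2^\beta\sum_j c_j$, which proves (1).

Take a multilinear monomial with $h_1$ digits and $h_2$ of the bits $c_j$, where $h_1+h_2\le m$. Averaging over $\varpi$ replaces the latter by $\binom c{h_2}/\binom m{h_2}$, a polynomial of degree $h_2$ in $a,r_0,\dots,r_m$. After expansion, each term is a power $a^j$ with $j\le h_2$ times a function of at most $m$ of the $r_i$. The mean of that function does not depend on $a$. This proves (2). ■

**Proof of Proposition 8.** Add constants to make the outputs nonnegative. Encode them independently by Claim 11, treating the randomness as additional input. The new circuit also checks that its permutations are valid. It has size $m^{O(1)}s$ and accepts the product of $\Omega$ with a fixed set.

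Apply Lemma 10 and compose its map with the projection onto $\Omega$. The fibers still have equal size. Properties (2) and (3) follow by combining the corresponding properties of the lemma with Claim 11. ■

## 4. Mixtures with negligible low-order moments

In this section we prove Theorem 3, beginning with the shorter second part.

### 4.1. Four classifiers

**Theorem 12 (Theorem 1.10, Sherstov (2009))** *A polynomial that strictly sign-represents the conjunction of two majority functions, on disjoint sets of $N$ variables, has degree $\Omega(\log N)$.*

**Proof of Theorem 3(2).** For nonzero $a,b$, define
$$g(a,b)=\tfrac12\big(\operatorname{sign}a+\operatorname{sign}b+\operatorname{sign}(ab)-1\big).$$
This is $1$ if $a,b>0$ and is $-1$ otherwise.

By Theorem 12, there is an odd $N=2^{O(m)}$ such that no polynomial of degree at most $2m$ strictly sign-represents $g$ on the pairs of odd integers in $[-N,N]$. Otherwise we could substitute sums of $N$ signs for $a$ and $b$. By linear programming duality, some distribution $\nu$ on these pairs satisfies
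$$\mathbb E_\nu[gP]=0\qquad\text{whenever }\deg P\le2m.\tag{1}$$

These are $O(m^2)$ linear conditions with integer coefficients of magnitude $2^{O(m^2)}$. Take $\nu$ to be a vertex of the feasible polytope. It has $O(m^2)$ support points. By Cramer's rule, its probabilities have a common denominator $D\le2^{m^{O(1)}}$.

A circuit of size $m^{O(1)}$ therefore maps a uniform element of $\Omega=\{0,\dots,D-1\}$ to $(a,b,ab)$ with $(a,b)\sim\nu$. Apply Proposition 8. Let $\ell_1,\ell_2,\ell_3$ be the forms for the three outputs, and let $\ell_4=-1$. Observation 6 gives a 4-mixture $f$ that equals $g/2$ on $S$ and vanishes elsewhere.

If $|A|\le m$, then $\hat f(A)$ is a multiple of $\mathbb E_\nu[g(a,b)P(a,b,ab)]$ for some $P$ of degree at most $m$. This is zero by (1). Finally, $\|f\|_1\ge2^{-M-1}$ with $M\le m^{O(1)}$, and $M+1\le\log(1/\varepsilon)$ if $c$ is small enough. ■

### 4.2. Two classifiers

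Let $d$ be a sufficiently large integer and let $2\le m\le d$. All implied constants are absolute. We first construct the registers.

**Claim 13** *There are $E=\Theta(\sqrt d\,2^d)$, a linear function $\Gamma$ on $\mathbb R^{2^d}$ with integer coefficients, and a circuit of size $O(2^d)$ that maps each integer $e\in[0,E)$ to a vector $c\in\{0,\pm1\}^{2^d}$ with $\Gamma(c)=2^e$.*

**Proof** Let $h=\lfloor d/2\rfloor$ and $E=h\binom dh$. List the $h$-subsets of $[d]$ lexicographically as $A_0,A_1,\dots$. View a vector $c$ as the table of a multilinear polynomial on $\{0,1\}^d$. Let $[A]c$ be its coefficient of $\prod_{i\in A}X_i$, and set
$$\Gamma(c)=\sum_j2^{jh}\,[A_j]c.$$
By Möbius inversion, $\Gamma$ has integer coefficients.

Write $e=jh+e'$ with $0\le e'<h$. Let $c$ be a product over $i\in A_j$, with factor $2X_i-1$ for the first $e'$ indices and factor $X_i$ for the others. Its values lie in $\{0,\pm1\}$. Its only monomial of degree $h$ has coefficient $2^{e'}$, so $\Gamma(c)=2^e$.

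The factors can be found in time $d^{O(1)}$. Building the table one variable at a time takes $O(2+4+\dots+2^d)$ gates. ■

Put $N=8m^2$, $r=\lceil\log N\rceil$ and $t=\lfloor(E-1)/r\rfloor$. For $0\le l\le t$, Claim 13 and a sign change give a vector $c_l$ with $\Gamma(c_l)=(-2^r)^l$. A *state* is an element $z\in Z=\{0,\dots,t\}^N$. Since $2^r\ge N$,
$$g(z):=(-1)^{\max_a z_a}=\operatorname{sign}\sum_{a=1}^N\Gamma(c_{z_a}),\tag{2}$$
and the sum is never zero.

We work with finitely supported signed measures on $Z\times\mathbb Z$. Let $\delta_{z,\theta}$ be the unit mass at $(z,\theta)$. A *test function* is a linear combination of functions $\phi(z)\theta^j$, where $j\le m$ and $\phi$ depends on at most $m$ coordinates. Write $\mu\equiv\nu$ if $\mu$ and $\nu$ give the same integral to every test function.

Let $z[J\to l]$ be the state obtained by overwriting the coordinates in $J$ with $l$. The next claim is the basic correction step.

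**Claim 14** *There are rational numbers $\psi(J)$, for $\emptyset\ne J\subseteq[N]$, such that for all $z,l,\theta$,*
$$\delta_{z,\theta}\equiv\sum_J\psi(J)\,\delta_{z[J\to l],\theta}.$$
*They satisfy $\psi(J)>0$ for $|J|=1$, and $\Psi:=\sum_{|J|\ge2}|\psi(J)|\le1/2$. Each $\psi(J)$, the number $\Psi$, and a common denominator $D$ are computable in time $m^{O(1)}$.*

**Proof** Let $\phi$ depend on at most $m$ coordinates. By Observation 7, the average $q(j)$ of $\phi(z[J\to l])$ over sets of size $j$ is a polynomial of degree at most $m$. Lagrange interpolation gives
$$\phi(z)=q(0)=\lambda_0q(1)+\sum_{i=1}^m\lambda_i\,q(8i^2).$$
Here $\lambda_0=\prod_i 8i^2/(8i^2-1)>0$. For $i\ge1$,
$$|\lambda_i|=\frac1{8i^2-1}\prod_{j\in[m]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}
=\frac1{8i^2-1}\cdot\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le\frac2{7i^2}.$$
These bounds sum to less than $1/2$. Define $\psi$ by dividing each interpolation coefficient equally among the sets of the corresponding size. Put $\psi(J)=0$ for all other sizes. ■

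We now fix the stages. Set
$$b=d^4,\qquad T=\lfloor t/(6b)\rfloor,\qquad B=4(T+1)b.$$
For $0\le i\le T$, define
$$Z_i=\{0,\dots,6bi\}^N,\qquad \theta_i=B/2+ib,\qquad \Theta_i=\{\theta_i,\dots,\theta_i+m\},$$
$$G_i=\sum_{z\in Z_i,\ \theta\in\Theta_i}g(z)\,\delta_{z,\theta},\qquad
\eta_i=\frac{B!}{((2T+i)b)!\,((2T-i)b)!}.$$
Stage $i$ will trade $\eta_iG_i$ for $\eta_{i+1}G_{i+1}$.

**Claim 15** *The following hold.*

1. *$\eta_{i+1}\ge3^{-b}\eta_i$ for $i<T$.*
2. *$\eta_T\le(2/3)^{Tb}\eta_0$.*
3. *If $|\theta-\theta_i|\le2b$, then $\eta_i/\binom B\theta$ is an integer computable in time $d^{O(1)}$.*

**Proof** The ratio $\eta_{i+1}/\eta_i$ is a product of $b$ fractions, each with numerator at least $Tb$ and denominator at most $3Tb$. This gives (1). For (2), we have
$$\frac{\eta_T}{\eta_0}=\prod_{j=1}^{Tb}\frac{Tb+j}{2Tb+j}\le(2/3)^{Tb}.$$
For (3),
$$\eta_i\Big/\binom B\theta=\frac{\theta!}{(\theta_i-2b)!}\cdot\frac{(B-\theta)!}{(B-\theta_i-2b)!}$$
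is a product of $4b$ integers, each with $O(d)$ bits. ■

The next lemma constructs a measure whose signs agree with $g$ and whose moments equal those of the last stage.

**Lemma 16** *There is a set $\Xi$ of strings of length $d^{O(1)}$, with a point $(z_\xi,\theta_\xi)\in Z\times\{0,\dots,B\}$ and an integer $n_\xi\ge0$ for each $\xi\in\Xi$, such that:*

1. *Membership in $\Xi$, and the values $z_\xi,\theta_\xi,n_\xi$, are computable in time $d^{O(1)}$.*
2. *$\displaystyle\sum_\xi n_\xi\binom B{\theta_\xi}g(z_\xi)\,\delta_{z_\xi,\theta_\xi}\equiv D^{3b}\eta_TG_T$.*
3. *Some $\xi$ has $\theta_\xi=B/2$ and $n_\xi\binom B{B/2}=D^{3b}\eta_0$.*
4. *Every point of $Z_T\times\Theta_T$ equals $(z_\xi,\theta_\xi)$ for some $\xi$ with $n_\xi>0$.*

**Proof** Call a measure *consistent* if its mass at each $(z,\theta)$ is a nonnegative multiple of $g(z)$. Fix a stage $i<T$.

*Step 1: repeated overwriting.* Let $z\in Z_i$ and $\theta\in\Theta_i$. Starting from $-g(z)\delta_{z,\theta}$, apply Claim 14 for $3b$ rounds. In round $j$, expand each active term using the value
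$$l\in\{6bi+2j-1,\ 6bi+2j\}$$
for which $(-1)^l$ is the sign of that term's coefficient. Discard zero terms. Terms with $|J|=1$ become inactive, and the others stay active.

Each final term is indexed by its sequence of sets $\mathbf J=(J_1,\dots,J_h)$. Its coefficient is
$$a(z,\mathbf J)=-g(z)\prod_{j=1}^h\psi(J_j),$$
and we denote its state by $z^{\mathbf J}\in Z_{i+1}$. Call $\mathbf J$ *short* if $|J_h|=1$, and *long* otherwise. Long sequences have length $3b$.

The value $l$ exceeds every value already in the state, and $\psi$ is positive on singletons. Hence every short term is consistent. The absolute coefficients of the long terms sum to $\Psi^{3b}\le8^{-b}$. Let $A_i$ be the sum of all short terms over $z\in Z_i$ and $\theta\in\Theta_i$.

*Step 2: moving to the next window.* For $\theta\in\Theta_i$ and any state $z'$, Lagrange interpolation gives
$$\delta_{z',\theta}\equiv\sum_{\theta'\in\Theta_{i+1}}\kappa(\theta,\theta')\,\delta_{z',\theta'}.$$
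The nodes are consecutive integers, so each $\kappa(\theta,\theta')$ is, up to sign, a product of two binomial coefficients. In particular it is an integer. Also $|\kappa(\theta,\theta')|\le(2b)^m$.

Apply this identity to the long terms. Writing $a\kappa$ for $a(z,\mathbf J)\kappa(\theta,\theta')$, we obtain
$$-G_i\equiv A_i+\sum_{z,\ \mathbf J\text{ long},\ \theta,\ \theta'}a\kappa\;\delta_{z^{\mathbf J},\theta'}.\tag{3}$$
The absolute coefficients in the last sum add up to
$$\rho_i=|Z_i|\,\Psi^{3b}\sum_{\theta,\theta'}|\kappa(\theta,\theta')|
\le2^{16d^3}\,8^{-b}\,(m+1)^2(2b)^m<4^{-b}.$$
Here we used $t+1\le4^d$, $N\le8d^2$ and $b=d^4$.

*Step 3: absorbing the remainder.* Define
$$R_i=\sum_{z,\ \mathbf J\text{ long},\ \theta,\ \theta'}\Big(a\kappa\;\delta_{z^{\mathbf J},\theta'}+|a\kappa|\,G_{i+1}\Big).$$
Each summand is consistent, because $G_{i+1}$ has mass $g(z^{\mathbf J})$ at $(z^{\mathbf J},\theta')$. By (3), $A_i+R_i\equiv\rho_iG_{i+1}-G_i$.

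Now combine the stages:
$$\sigma=\eta_0G_0+\sum_{i<T}\Big(\eta_i(A_i+R_i)+(\eta_{i+1}-\rho_i\eta_i)\,G_{i+1}\Big).\tag{4}$$
Claim 15(1) gives $\eta_{i+1}-\rho_i\eta_i>0$, so every piece of (4) is consistent. The $i$th summand is equivalent to $\eta_{i+1}G_{i+1}-\eta_iG_i$. The sum telescopes, and $\sigma\equiv\eta_TG_T$.

*Step 4: indexing the terms.* Expand (4) into point masses. Within each summand of $R_i$, combine the two masses at $(z^{\mathbf J},\theta')$. Combine no other terms.

Index each resulting mass by a string $\xi$. It records the piece of (4), the stage, the applicable indices $z,\mathbf J,\theta,\theta'$, and the location $(z_\xi,\theta_\xi)$. This takes $d^{O(1)}$ bits. Write the mass as $g(z_\xi)\mu_\xi$ with $\mu_\xi\ge0$, and put
$$n_\xi=D^{3b}\mu_\xi\Big/\binom B{\theta_\xi}.$$

The numbers $D^{3b}a(z,\mathbf J)$, $D^{3b}\rho_i$ and $\kappa(\theta,\theta')$ are integers computable in time $d^{O(1)}$ from the formulas above. Each $\eta_i$ occurs only at locations with $\theta_\xi\in\Theta_i\cup\Theta_{i+1}$, or $\theta_\xi\in\Theta_T$ when $i=T$. These satisfy $|\theta_\xi-\theta_i|\le b+m\le2b$. By Claim 15(3), $n_\xi$ is an integer computable in time $d^{O(1)}$.

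This proves (1) and (2). The piece $\eta_0G_0$ gives (3), and the positive multiple of $G_T$ gives (4). ■

**Proof of Theorem 3(1).** Let
$$\Omega=\{(\xi,j):\xi\in\Xi,\ 0\le j<n_\xi\}.$$
On input $(\xi,j)$, output $\theta_\xi$ and all entries of $c_{z_1},\dots,c_{z_N}$, where $z=z_\xi$. By Claim 13 and Lemma 16(1), a circuit of size $O(N2^d)+d^{O(1)}$ recognizes $\Omega$ and computes these outputs. Proposition 8 gives a section $S$ on $M\le m^{O(1)}2^d$ variables.

Let $\ell_\theta$ be the form for $\theta_\xi$. Let $\ell$ be the form for $\sum_a\Gamma(c_{z_a})$, obtained by combining the forms for the entries. Add $B$ fresh bits and define
$$S'=\Big\{(u,u')\in S\times\{0,1\}^B:\ \sum_ju'_j=\ell_\theta(u)\Big\},\qquad f=\mathbb 1_{S'}\operatorname{sign}\ell.$$
Observation 6, with $\ell_1=\ell_2=\ell$, shows that $f$ is a 2-mixture. By (2), it equals $g(z_\xi)$ at every point of $S'$ above $(\xi,j)$.

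Let $\gamma$ be $2^{-M-B}$ times the common fiber size in $S$. Then
$$\|f\|_1=\gamma\sum_\xi n_\xi\binom B{\theta_\xi}.$$
Lemma 16(3) and the bound $\|f\|_1\le1$ give
$$\|f\|_1\ge\frac{2^{-M}}{B+1},\qquad \gamma D^{3b}\eta_0\le1.\tag{5}$$

Consider a character $\chi_A$ of degree at most $m$ in $(u,u')$. By Proposition 8(3) and Observation 7, its average over the points above $(\xi,j)$ is a polynomial of degree at most $m$ in the outputs. It is therefore $P(z_\xi,\theta_\xi)$ for a test function $P$.

These values are averages of signs, so Lemma 16(4) gives $|P|\le1$ on $Z_T\times\Theta_T$. Using Lemma 16(2), then (5), then Claim 15(2),
$$|\hat f(A)|=\gamma D^{3b}\eta_T\Big|\int P\,dG_T\Big|\le(2/3)^{Tb}\,(m+1)\,2^{16d^3}.$$

We have $Tb=\Omega(\sqrt d\,2^d/\log m)$ and $B\le d2^d$. There are $2^{O(d^2)}$ characters of degree at most $m$. Thus, for an absolute constant $C$, the function $f$ has at most $m^Cd2^d$ variables and satisfies
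$$\|f\|_1\ge2^{-m^C2^d},\qquad \|f^{\le m}\|_2\le2^{-\sqrt d\,2^d/m^C}.$$

Finally, let $R=\log(1/\varepsilon)$. Take $m=\lfloor(\log R)^c\rfloor$ with $c<1/(4C+2)$, and $d=\lfloor\log(R/m^C)\rfloor$. For small $\varepsilon$ we have $2\le m\le d$, $R/2<m^C2^d\le R$ and $\sqrt d\ge2m^{2C+1}$. Hence $f$ has at most $Rd\le R^2$ variables, $\|f\|_1\ge\varepsilon$, and $\|f^{\le m}\|_2\le2^{-mR}=\varepsilon^m$. ■

## 5. Lower bounds for learning

We now deduce Theorems 1, 2 and 4. The next lemma hides a mixture among $n$ coordinates, removes its biases, and makes its vectors nearly orthogonal. It uses the orthogonality argument of Blum et al. (1994) and the polynomial designs of Nisan and Wigderson (1994).

**Lemma 17** *Let $n$ be large, $k\in\{2,4\}$, $m\ge8$, $\varepsilon\ge1/n$ and $\tau=n^{-m/8}$. Suppose a $k$-mixture $f$ on $M\le\log^2n$ variables has $\|f\|_1\ge48\varepsilon$ and $\|f^{\le m}\|_2\le\tau/2$. Then learning equal-weight mixtures of $k$ nearly orthogonal linear classifiers under the uniform distribution on $\{\pm1\}^n$, to excess error $\varepsilon$, requires at least $n^{m/4}$ queries of tolerance $\tau$.*

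**Proof** *The targets.* Choose a prime $q\in[\sqrt n,3\sqrt n]$. Name distinct coordinates $x_0,\dots,x_8$ and $x_{i,\alpha}$, for $i\in[M]$ and $\alpha\in\mathbb F_q$. For each polynomial $p$ over $\mathbb F_q$ of degree at most $m$, define
$$u^p_i=(1+x_0\,x_{i,p(i)})/2\qquad(i\in[M]).$$

Let $a=(x_1-x_2,\ x_3-x_4,\ x_5-x_6,\ x_7-x_8)$, and let $r_1,\dots,r_4$ be the rows of
$$\begin{pmatrix}1&2\\-2&1\end{pmatrix}\otimes\begin{pmatrix}1&4\\-4&1\end{pmatrix}.$$
These rows are orthogonal, and each has entries of absolute values $1,2,4,8$. Hence $\langle r_j,a\rangle=0$ exactly when $a=0$. This event has probability $1/16$.

Let $\ell_1,\dots,\ell_k$ be the forms of $f$, and define
$$\langle v^p_j,x\rangle=K\langle r_j,a\rangle+x_0\,\ell_j(u^p).$$
Since $x_0^2=1$, the right-hand side is a homogeneous linear function on the hypercube. For large $K$, the vectors $v^p_1,\dots,v^p_k$ are nearly orthogonal, and the first term determines the sign whenever $a\ne0$.

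The conditional mean of the label is therefore $F_0+\Phi_p$. Here $F_0$ does not depend on $p$ and is supported on $\{a\ne0\}$, while
$$\Phi_p=\mathbb 1[a=0]\;x_0\,f(u^p),\qquad\|\Phi_p\|_1\ge3\varepsilon.$$

*Few targets correlate with a given function.* Define $\Phi'_p$ in the same way, with $f-f^{\le m}$ in place of $f$. The products $x_0x_{i,\alpha}$ are independent uniform signs, and distinct polynomials agree at no more than $m$ points. So the functions $\Phi'_p$ are pairwise orthogonal. Their norms are at most 1, and $\|\Phi_p-\Phi'_p\|_2\le\tau/2$.

By Bessel's inequality, every function $\phi$ with $|\phi|\le1$ satisfies
$$|\langle\phi,\Phi_p\rangle|<\tau\quad\text{for all but at most }4/\tau^2\text{ polynomials }p.\tag{6}$$

*The oracle.* Write a query as $\phi_0(x)+y\phi_1(x)$, so that $|\phi_1|\le1$. The oracle returns $\mathbb E[\phi_0+F_0\phi_1]$ whenever this answer is valid. Its error for target $p$ is $|\langle\phi_1,\Phi_p\rangle|$.

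Suppose the algorithm makes at most $Q$ queries. Fix a random seed on which it succeeds for at least two thirds of the $q^{m+1}$ targets. Run it with the answers above, and let $H$ be its output.

By (6), for all but $4(Q+1)/\tau^2$ targets, every answer is valid and $\langle H,\Phi_p\rangle<\tau\le\varepsilon$. For these targets, the excess error of $H$ is at least
$$\tfrac12\big(\|\Phi_p\|_1-\langle H,\Phi_p\rangle\big)>\varepsilon.$$
Consequently $4(Q+1)/\tau^2\ge\frac23q^{m+1}$, which gives $Q\ge n^{m/4}$. ■

**Proof of Theorem 1.** Apply Theorem 3(1) with $48/n$ in place of $\varepsilon$. For large $n$ we have $m\ge8$ and $(48/n)^m\le n^{-m/8}/2$. Apply Lemma 17 with $\varepsilon=1/n$, and decrease $c$. ■

**Proof of Theorem 2.** Apply Theorem 3(2) with $48\varepsilon$ in place of $\varepsilon$. If $\varepsilon_0$ is small, then $m\ge8$ and $n\ge1/\varepsilon_0$ is large. Apply Lemma 17, and decrease $c$. ■

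We finish with the conditional result. Fix a uniformly random secret $s\in\{\pm1\}^n$. A *noisy $r$-XOR equation* consists of independent uniform indices $i_1,\dots,i_r\in[n]$ and the sign $s_{i_1}\cdots s_{i_r}$, flipped with probability $1/4$.

The *noisy XOR hypothesis* is a standard form of the assumption that sparse noisy linear equations are pseudorandom (cf. Alekhnovich, 2003). It says that for every $C$ there is $r\ge3$ such that no polynomial-time algorithm distinguishes $n^C$ such equations from equations with uniform signs, with advantage $1/2$ for all large $n$.

**Proof of Theorem 4.** Choose $r$ for the exponent $C+2$. By Theorem 3(2), there is a nonzero 4-mixture $f=(h_1+\dots+h_4)/4$ on $M$ variables with $f^{\le r^2}=0$. Every set $A$ with $\hat f(A)\ne0$ can be partitioned into pieces of sizes $r$ and $r-1$.

Given $n^{C+2}$ equations, keep half as equations of arity $r$. From the other half, keep those whose last index is 1. With high probability there are $\Omega(n^{C+1})$ of these. Multiplying their signs by $s_1$ turns them into equations of arity $r-1$. We run the procedure below for both possible values of $s_1$.

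To generate one sample, proceed as follows.

1. Draw $A$ with probability proportional to $|\hat f(A)|$.
2. Fill in the indices $(i_a)_{a\in A}$ using one fresh equation for each piece of $A$. Draw the other indices uniformly.
3. Multiply the signs of these equations by $\operatorname{sign}\hat f(A)$. Add independent noise to bring the total bias down to exactly $2^{-M}$, and call the result $y$.
4. Output $y$ and $x=(e_{i_1},\dots,e_{i_M})$.

The features have the required distribution. Put $u_a=(1-s_{i_a})/2$. With the correct guess for $s_1$,
$$\mathbb E[y\mid x]=\lambda f(u),\qquad\lambda=\frac{2^{-M}}{\sum_A|\hat f(A)|}.$$
We have $\lambda<1$, since $\sum_A|\hat f(A)|\ge\max|f|\ge1/2$ and $M>r^2$.

Both $s_{i_a}$ and the constant 1 are linear functions of $x$. The samples therefore come from the linear classifiers $h_1,h_2,h_3,h_4,-h_1$ with weights
$$\frac\lambda4+\frac{1-\lambda}2,\quad\frac\lambda4,\quad\frac\lambda4,\quad\frac\lambda4,\quad\frac{1-\lambda}2.$$

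Set $\varepsilon=\lambda\|f\|_1/4$. A hypothesis with excess error at most $\varepsilon$ has $\mathbb E[yH(x)]\ge2\varepsilon$. If the equations have uniform signs, this correlation is zero for every $H$. Running the learner and estimating the correlation on fresh samples distinguishes the two cases with advantage greater than $1/2$, contrary to the hypothesis. ■
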